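# Ill-conditioned Logistic Regression with a Bounded Minimizer: Optimal Number of Passes and P-hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the logarithmic dependence of globally convergent Newton methods on the condition number $\kappa$ can be removed in their most favorable case, where the data and the minimizer lie in the unit ball. For least squares it can, since one pass over the data is enough. For logistic regression we show that it cannot, because the minimizer is able to carry out arbitrary Boolean computations. Consider $n\ge\kappa$ samples in worst-case order, in dimension $d\ge\log^2\kappa$. We first prove that every randomized algorithm with $S\ge d$ bits of memory needs $\Omega(\log\kappa/\log S)$ passes to locate the minimizer within distance $1/4$. Second, we give a scheme with rapidly decreasing regularization which makes $O(1+\log\kappa/\log S)$ passes as soon as $S\ge d^2\,\mathrm{polylog}(nd)$, essentially the memory of one Hessian. The two bounds match, and the number of passes is constant when $\kappa$ is polynomial in $d$. Finally, when the multiplicities of the samples are written in binary, we show that logistic regression with a minimizer in the unit ball is P-hard, whereas least squares is in NC.

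## 1 Introduction

When a data set does not fit in memory, much of the cost of training a model lies in the number of times the data must be read. In this paper, we consider regularized linear prediction problems

$$\min_{x\in\mathbb R^d}\ f_\lambda(x)=\frac1n\sum_{i=1}^n\ell(a_i\cdot x)+\frac\lambda2\|x\|^2,\tag{1}$$

where $\ell$ is a smooth convex loss and $\|a_i\|\le1$. Logistic regression corresponds to $\ell(t)=\log(1+e^{-t})$, with $a_i$ the product of a label and a feature vector. We write $x^\star_\lambda$ for the minimizer and call $\kappa=1/\lambda$ the condition number. For data of radius $R$, one should read $R^2/\lambda$ for $\kappa$ and $R\|x\|$ for $\|x\|$.

Marteau-Ferey, Bach and Rudi [1] solve (1) for generalized self-concordant losses by taking Newton steps while the regularization decreases geometrically to $\lambda$. Their scheme reaches the region of fast local convergence in $O((1+\|x^\star_\lambda\|)\log\kappa)$ steps. They observe that $\|x^\star_\lambda\|$ stays bounded as $\lambda\to0$ whenever the unregularized problem has a minimizer. In this regime, all that remains of ill-conditioning is the factor $\log\kappa$.

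There are three reasons to suspect that this factor is an artifact of the method: (1) least squares is solved in one pass, however large $\kappa$ is; (2) when the minimizer is small, the Hessian barely changes between the origin and the solution, so the problem looks like least squares; (3) an algorithm may collect much more in a pass than a gradient and a Hessian, for instance high-order derivatives or a coreset.

We show that the factor is real, and we determine by how much it can be reduced. The reason is that small eigenvalues of the Hessian amplify the weak nonlinearity of the loss. Each band of the spectrum can hold one layer of a computation, and the number of bands grows like $\log\kappa$.

**Contributions.** Our results are the following.

- **(a)** We encode any Boolean program in the minimizer of a logistic regression problem, while keeping this minimizer as small as we wish. The logarithm of the condition number is proportional to the depth of the program, with a factor depending on its size, its degree and the norm bound (Thm. 2).

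- **(b)** For $n\ge\kappa$ samples in worst-case order and $d\ge\log^2\kappa$, every algorithm with $S\ge d$ bits of memory needs $\Omega(\log\kappa/\log S)$ passes to approximate a minimizer of norm at most $B$ within $B/4$. This holds for all $B\in[1/d,1]$. For memory polynomial in $d$, it extends to every non-degenerate analytic generalized self-concordant loss that is not a polynomial (Thm. 3).

- **(c)** For logistic regression the bound is attained, up to a constant factor, for all $S\ge d^2\,\mathrm{polylog}(nd)$ and all norm bounds $1/d\le B\le(\log S)/300$ (Thm. 5 and Cor. 2). Thus, with essentially the memory of an exact Newton step, the $O(\log\kappa)$ passes of [1] become $O(1+\log\kappa/\log d)$.

- **(d)** With multiplicities written in binary, finding a minimizer of norm at most one within distance $1/4$ is P-hard (Thm. 4). Unless $\mathsf P=\mathsf{NC}$, the $O(\log\kappa)$ sequential Newton steps cannot be replaced by an efficient parallel algorithm.

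These results concern passes, memory and parallel time. We do not improve the sequential running time of [1], and our constants are far from practical.

### 1.1 Comparison to related work

We go through the quadratic case, the known upper and lower bounds for other losses, and the origin of our techniques.

**Quadratic and polynomial losses.** Ridge regression is a linear system that can be accumulated in one pass and solved in $\mathsf{NC}$ [3, 4]. Dagan, Kur and Shamir [5] show that one-pass linear regression needs $\Omega(d^2)$ bits. Polynomial losses are likewise determined by finitely many moments, which Huggins, Adams and Broderick [6] use to approximate generalized linear models in one pass.

**Upper bounds for generalized self-concordant losses.** Besides [1], global linear rates are known for trust-region and gradient-regularized Newton methods [7, 9]. Acceleration lowers the dependence on the norm of the minimizer to the power $2/3$, up to logarithms [8, 9]. For a minimizer of constant norm, all these guarantees keep at least one logarithm of the condition number or of the accuracy. Sparsification [10] approximates a generalized linear objective to relative error $1/Q$ with $\widetilde O(dQ^2)$ samples. Storing them takes $\widetilde O(d^2Q^2)$ numbers, so $Q$ cannot be a power of $d$ within the memory of a Hessian. Our scheme never stores its samples in full.

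**Lower bounds for restricted algorithms.** Oracle lower bounds are known for second-order methods under Lipschitz Hessians [11], for ball oracles [8], and for deterministic first-order methods on logistic regression [12]. The multi-round communication bounds of Arjevani and Shamir [13] assume a particular form for the updates. Our pass lower bound restricts only the memory, and its hard instances are actual logistic regression problems.

**Lower bounds for unrestricted algorithms.** For logistic regression, space lower bounds are known for one-pass algorithms [14] and for data structures that approximate the loss [15]. The closest multi-pass result is due to Assadi, Karpov and Zhang [16], who show that exact linear programming in $P$ passes needs memory $n^{\Omega(1/P)}$. Linear programming is also P-hard [17]. Those two results concern non-smooth problems. We know of no earlier bound of either kind for logistic regression with a bounded minimizer. When the samples arrive in i.i.d. order, one pass can be statistically sufficient [18], and our lower bounds do not cover this order.

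**Techniques.** Weighting the layers of an energy geometrically, so that its equilibrium follows a feedforward network, appears in Xie and Seung [19]. Multiplication by finite differences of an activation is from Lin, Tegmark and Rolnick [20], the special role of polynomials is familiar from [21], and restoring signals between gates goes back to von Neumann [22]. What we add is a realization of these ideas by a convex empirical risk whose minimizer has small norm. Our algorithm combines the decreasing regularization of [1] with Hessian-based control variates [23], leverage score sampling [24] and random projections [25].

## 2 Background: losses, passes and pointer chasing

In this section we specify the losses and the algorithms under study, and recall the communication bound on which we rely. Throughout, $\kappa\ge2$, $d\ge2$, and logarithms are natural. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ depend only on $\ell$.

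**Assumption 1.** *The loss $\ell:\mathbb R\to\mathbb R$ is real analytic and generalized self-concordant [2], that is, $|\ell'''|\le\ell''$. It is non-degenerate: $\ell''(0)>0$ and $\ell'(0)\ne0$.*

If $\ell'(0)=0$, the minimizer of (1) is always zero, so the last condition only excludes a trivial case.

**Example 1.** Assumption 1 holds for:

- (a) the logistic loss and the exponential loss $e^{-t}$;
- (b) the robust regression loss $\log\cosh((1-t)/2)$;
- (c) the polynomials $(1-t)^2/2$ and $-t+t^2/2+t^4/12$.

Generalized self-concordance gives

$$e^{-|t|}\ell''(0)\le\ell''(t)\le e^{|t|}\ell''(0).\tag{2}$$

Hence, on the ball of radius $B$, the Hessian of $f_\lambda$ is within a factor $e^{B}$ of its value at the origin.

**Definition 1 (algorithms with $P$ passes and $S$ bits).** *The algorithm knows the parameters $n,d,\lambda,B,\varepsilon$ and reads $a_1,\dots,a_n$ in this order, $P\ge1$ times. Between two samples it holds a state of $S$ bits. The next state is an arbitrary randomized function of the current state, the sample and the time. The output $\widehat x$ is a function of the final state. The algorithm is $(B,\varepsilon)$-accurate if, for every data set in the unit ball with $\|x^\star_\lambda\|\le B$, it satisfies $\|\widehat x-x^\star_\lambda\|\le\varepsilon$ with probability at least $2/3$.*

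**Newton methods in this model.** A Newton step takes one pass and $O(d^2)$ stored numbers. The first phase of the scheme of [1] ends in a Dikin ellipsoid on which $f_\lambda-f_\lambda(x^\star_\lambda)\le\lambda/49$ [1, Lemma 2]. By strong convexity, such points are within $\sqrt{2/49}<1/4$ of the minimizer. A lower bound for $(1,1/4)$-accurate algorithms therefore applies to every way of entering this ellipsoid.

**Pointer chasing.** Alice holds $\pi_A:[N]\to[N]$ and Bob holds $\pi_B:[N]\to[N]$. Let $\mathrm{pt}_0=1$ and $\mathrm{pt}_j=\pi_j(\mathrm{pt}_{j-1})$, where $\pi_j=\pi_A$ for odd $j$ and $\pi_j=\pi_B$ for even $j$. The following result sharpens a bound of Nisan and Wigderson [26].

**Theorem 1 (from [27], Thm. 1.2 and Cor. 1.3).** *There is an absolute constant $c_0>0$ with the following property. Consider a public-coin protocol with $k-1$ messages, the first sent by Alice, which computes the parity of $\mathrm{pt}_k$ with probability at least $2/3$ on every input. Then it communicates at least $c_0N/k$ bits.*

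## 3 Encoding computations in a minimizer of small norm

We first show that the optimality conditions of (1) can imitate a feedforward network with activation $\ell'$. We then build Boolean gates from this activation and keep their errors from accumulating. For a finite multiset $\mathcal A\subset\mathbb R^d$, we write

$$F_\gamma(x)=\sum_{a\in\mathcal A}\ell(a\cdot x)+\frac\gamma2\|x\|^2 .$$

For $\gamma=1$ this is $nf_\lambda$, with $n=\kappa=|\mathcal A|$.

**Preliminary results: from networks to data.** Split the coordinates of $\mathbb R^d$ into layers $0,\dots,T$. A *neuron* of layer $k$ is a pair $(u,v)$ of vectors, where $u$ is supported on the layers below $k$, $\|u\|\le1/2$, and $v$ is supported on layer $k$. A list of neurons defines the map

$$\Phi(x)=\sum_{(u,v)}\ell'(u\cdot x)\,v .$$

The equation $x=\Phi(x)$ describes a forward pass through the network. Given an integer $M$, set $\beta=2\ell''(0)$ and $\omega_k=M^{2(T-k)+1}$. Let $\mathcal A$ contain:

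- for each basis vector $e$ of layer $k$, the two points $\pm e/M$, each $M^2\omega_k$ times;
- for each neuron $(u,v)$ of layer $k$, the point $u-\beta v/M$, repeated $M\omega_k$ times.

The first points act as a ridge penalty of strength $\beta\omega_k$ on layer $k$. The second ones push this layer towards $\Phi(x)$. They also push the earlier layers, which are too stiff to move noticeably.

**Lemma 1.** *Let $W\ge C$ be an integer that bounds $d$, the number of neurons and all the norms $\|v\|$, and let $M=W^{19}$. Then $\mathcal A$ lies in the unit ball and $|\mathcal A|\le M^{2T+4}$. For every $\gamma\in[0,2]$, we have $\nabla^2F_\gamma\succeq I$ on the ball of radius $2$. Moreover, for $\|x\|\le1$ and every coordinate $e$ of layer $k$,*

$$\Big|\frac{\partial_eF_\gamma(x)}{\beta\omega_k}-\big(x_e-\Phi_e(x)\big)\Big|\le W^{-15}.$$

*The same holds if, in the data, each $\beta v$ is replaced by a vector with the same support at distance at most $1/M$.*

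This result is proved in Appendix A.1.

**Exact gates from a weak nonlinearity.** Suppose that, for an integer $p\ge2$ and some $\theta\in(0,1]$,

$$|\ell^{(p+1)}(t)|\ge\theta\qquad\text{for all }|t|\le\theta.\tag{3}$$

By analyticity, (3) holds for some $p$ if $\ell$ is not quadratic, and for infinitely many $p$ if $\ell$ is not a polynomial. The logistic loss satisfies it for every odd $p$ with $\theta=1/(20p)$ (Lemma 4 in Appendix A.2). For $0<\delta\le\theta$ and $t\in\mathbb R^p$, define

$$\Delta(t)=\sum_{\sigma\in\{\pm1\}^p}\sigma_1\cdots\sigma_p\ \ell'\Big(\frac{\delta}{2p}\sum_{i=1}^p\sigma_it_i\Big),\qquad G(t)=\frac{\Delta(t)}{\Delta(\mathbf 1)} .$$

**Lemma 2.** *Under (3), we have $|\Delta(\mathbf 1)|\ge\theta(\delta/p)^p$, and $G(t)=t_1\cdots t_p$ for $t\in\{0,1\}^p$. With $\Gamma=C\theta^{-1}(2p/\delta)^p$, all $t,t'\in[-2,2]^p$ satisfy*

$$|G(t)-G(t')|\le\Gamma\|t-t'\|_\infty,\qquad|G(t)|\le\Gamma|t_1t_2| .$$

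Thus $G$ is an exact AND gate, however small the amplitude $\delta$ of its inputs. It may amplify errors by the large factor $\Gamma$. However, the negation $t\mapsto1-G(t,t,1,\dots,1)$ squares the error at the input $0$, up to the same factor. Two negations in a row therefore restore a bit of either value.

**Boolean programs.** We can now describe the computations that we encode.

**Definition 2.** *A program of degree $p$ and depth $K$ is a set of variables arranged in $K$ levels. Each variable is defined as a sum of terms $\pm z_1\cdots z_j$, where $0\le j\le p$ and the $z_i$ are variables of lower levels. Empty products equal $1$ and empty sums equal $0$. The program is Boolean if every variable evaluates to $0$ or $1$. Its last level consists of one variable, the output.*

**Theorem 2.** *Suppose that Assumption 1 and (3) hold, and let $B\in(0,1]$. Consider a Boolean program of degree $p$ and depth $K$, with $V$ variables and at most $m\ge1$ terms, and let $d=3V+2$. There is a multiset $\mathcal A$ in the unit ball of $\mathbb R^d$ with*

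$$\log|\mathcal A|\le CK\Big(\log m+p\log\frac{pd}{\theta B}\Big)$$

*which has the following properties.*

1. *For every $\gamma\in[0,2]$, the function $F_\gamma$ has a unique minimizer $x^\star$, with $\|x^\star\|\le B$, and $\nabla^2F_\gamma\succeq I$ on the ball of radius $2$.*
2. *The last coordinate of $x^\star$ is at least $B/3$ if the output is $1$, and at most $-B/3$ if the output is $0$.*
3. *Fix $p,\theta,B,m$ and the sizes of the levels. Then $\mathcal A$ is the union of a fixed part and of one part per term. The part of a term depends only on this term and on the variable it defines. Its cardinality depends only on the level of this variable.*

The theorem is proved in Appendix A.3. Its last point allows two parties to build the data set jointly when each knows only some of the terms.

## 4 Application to lower bounds: passes and parallel time

**Passes.** A pointer in $[q]^p$ can be written with $pq$ Boolean variables, and one level of degree $p$ applies an arbitrary function to it. We choose $q^p$ polynomial in $S$ and too large for the table of this function to fit in memory. Each step of pointer chasing then costs a factor $S^{O(1)}$ in the condition number.

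**Theorem 3 (lower bound on the number of passes).** *Let $n\ge\kappa$, $d\ge\log^2\kappa$, $S\ge d$ and $B\in[1/d,1]$. For the logistic loss, every $(B,B/4)$-accurate algorithm with $P$ passes and $S$ bits satisfies*

$$P\ge c\,\frac{\log\kappa}{\log S},$$

*with an absolute constant $c>0$. If in addition $S\le d^s$, the same bound holds for every non-polynomial loss satisfying Assumption 1, with $c$ depending only on $\ell$ and $s$.*

For $B=1/d$, the Hessian is constant up to a factor $e^{1/d}$ on a known ball containing the solution, and the bound is unchanged. The proof, in Appendix B.1, is a two-party reduction. It therefore also bounds the number of rounds needed by two machines that split the data and exchange $S$-bit messages.

**Remark 1.** Polynomial losses have to be excluded. If $\ell$ has degree $j$ and $B\le1$, one pass computes the $O(d^j)$ coefficients of $f_\lambda$ to $O(\log(nd\kappa/\varepsilon))$ bits, which determines the minimizer within $\varepsilon$. Some growth of the dimension is needed as well. A Taylor polynomial of degree $O(\log\kappa)$ approximates the logistic loss within $\lambda/100$ on $[-1,1]$. In fixed dimension, one pass and $\mathrm{polylog}(n\kappa)$ bits are thus enough for $(1,1/4)$-accuracy.

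**Statistical accuracy.** In learning, only a small excess risk is required. This does not help if the sample is stored in an unfavorable order (proof in Appendix B.2).

**Corollary 1.** *Let $\ell$ be the logistic loss, $0<\varepsilon\le1/64$, $d\ge\log^2(1/\varepsilon)$ and $S\ge d$, with $n$ arbitrary. Consider the distributions on the unit ball whose risk $\mathcal L(x)=\mathbb E\,\ell(a\cdot x)$ has a minimizer of norm at most $1$. Suppose that, for each of them, an algorithm with $P$ passes and $S$ bits achieves $\mathcal L(\widehat x)-\min\mathcal L\le\varepsilon$ with probability at least $2/3$, given $n$ i.i.d. samples reordered by an adversary. Then $P\ge c\log(1/\varepsilon)/\log S$.*

The logistic model is not assumed to be well specified here. For a method whose output distribution does not depend on the order of the samples, the adversary plays no role.

**Parallel time.** We now apply Thm. 2 to general circuits (proof in Appendix B.3).

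**Theorem 4 (P-hardness).** *For the logistic loss, the following problem is P-hard under logarithmic-space reductions.*

- *Input: rational points in the unit ball, with multiplicities written in binary. Their sum is $n$, and $\lambda=1/n$.*
- *Promise: $\|x^\star_\lambda\|\le1$, and the last coordinate of $x^\star_\lambda$ has absolute value at least $1/3$.*
- *Output: the sign of this coordinate.*

*The same holds for every non-quadratic loss satisfying Assumption 1 whose derivative can be evaluated to $b$ bits, at $b$-bit rationals in $[-1,1]$, in space $O(b)$.*

In these instances $\kappa$ is exponentially large in the size of the circuit, but $\log\kappa$ is polynomial. The scheme of [1] therefore solves them in polynomially many Newton steps.

## 5 A long-step scheme with the optimal number of passes

The lower bound leaves room to divide the regularization by a power of $S$ in a constant number of passes. In this section we do so with the memory of one Hessian. Let $\|x^\star_\lambda\|\le B$ and $\varepsilon\in(0,1]$, and fix an integer

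$$Q\ge C\max\{e^B,\ \log(nd\kappa/\varepsilon)\}.\tag{4}$$

**Preliminary step: truncating the loss.** Let $\bar\ell$ coincide with $\ell$ on $[-B,B]$, and extend it on each side by its second-order Taylor polynomial. Let $\bar f_\mu$ be the objective (1) with loss $\bar\ell$ and regularization $\mu$, and let $x^\star_\mu$ be its minimizer. This notation is consistent at $\mu=\lambda$, since $|a_i\cdot x^\star_\lambda|\le B$. We measure errors in the norm

$$\|x\|_\mu^2=x^\top(\Sigma+\mu I)x,\qquad\Sigma=\frac1n\sum_ia_ia_i^\top .$$

**Performing a long step.** Around the current point $y$, the gradient of $\bar f_\mu$ is an affine function plus a remainder. A first pass stores the affine part. A second pass draws $dQ^{O(1)}$ samples to estimate the remainder, but keeps only a random projection of each, of dimension $Q^{O(1)}$. We then run many preconditioned gradient steps without touching the data. The iterates are formal combinations of samples that we no longer have, and a third pass evaluates the last combination.

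Short projections suffice because each sample's remainder is at most quadratic in the change of its prediction. Small changes can be ignored, and the coefficients of the combination have an $\ell_1$ norm bounded independently of $d$. The procedure, called `LongStep`, is specified in Appendix C.1 and analyzed in Appendix C.2.

**Lemma 3.** *Assume (4). Let $\mu\in[\lambda,1]$, and suppose that $\|y-x^\star_\mu\|_\mu\le D$ with $\varepsilon\sqrt\lambda\le D\le Q^4\sqrt\mu$. With probability at least $1-5Q^{-2}$, the point $y'=\mathtt{LongStep}(\mu,y)$ satisfies $\|y'-x^\star_\mu\|_\mu\le Q^{-4}D$. The procedure makes three passes and uses $O\big(d^2\log(nd\kappa Q/\varepsilon)+dQ^{130}\big)$ bits.*

> **Long-step scheme**
>
> *Phase I: descending the regularization path.*
> Set $y\leftarrow0$.
> For $j=0,\dots,\lceil\log\kappa/\log Q\rceil$, set $y\leftarrow\mathtt{LongStep}(\max\{Q^{-j},\lambda\},y)$.
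>
> *Phase II: refining the solution.*
> Repeat $\lceil\log(1/\varepsilon)/(4\log Q)\rceil$ times: $y\leftarrow\mathtt{LongStep}(\lambda,y)$.
> Return $\widehat x=y$.

**Theorem 5 (upper bound on the number of passes).** *Under Assumption 1 and (4), the long-step scheme is $(B,\varepsilon)$-accurate. It uses*

$$P\le9+3\,\frac{\log(\kappa/\varepsilon)}{\log Q}\ \text{ passes},\qquad S=O\Big(d^2\log\frac{nd\kappa Q}{\varepsilon}+dQ^{130}\Big)\ \text{ bits}.$$

We have not tried to optimize the exponent $130$. Combining Thms. 3 and 5 gives our main conclusion. Both Thm. 5 and this corollary are proved in Appendix C.3.

**Corollary 2 (optimal number of passes).** *Let $\ell$ be the logistic loss. Suppose that $n\ge\kappa$, $d\ge\log^2\kappa$, $S\ge d^2\log^C(nd)$ and $1/d\le B\le(\log S)/300$. The least number of passes of a $(B,\min\{B,1\}/4)$-accurate algorithm with $S$ bits is*

$$\Theta\Big(1+\frac{\log\kappa}{\log S}\Big).$$

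**Remark 2.** Take $B=1$ and $S=d^2\,\mathrm{polylog}(nd)$ as in Cor. 2, with $n$ polynomial in $\kappa$. If $d$ is polylogarithmic in $\kappa$, the optimum is $\Theta(\log\kappa/\log\log\kappa)$, so the guarantee of [1] can be improved only by a factor of order $\log\log\kappa$. If $d$ is a fixed power of $\kappa$, a constant number of passes is enough. The second case is the relevant one for the Nyström problems of [1, Sec. 4] under a polynomial decay of the spectrum. These have the form (1), with $d$ the number of centers.

# Organization of the Appendix

- **A. Proofs for the encoding of programs.** We prove Lemmas 1 and 2, check (3) for the logistic loss, and deduce Thm. 2.
- **B. Proofs of the lower bounds.** We prove Thm. 3, Cor. 1 and Thm. 4.
- **C. Proof of bounds for the long-step scheme.** We specify `LongStep`, including its rounding, and prove Lemma 3, Thm. 5 and Cor. 2.

## A Proofs for the encoding of programs

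### A.1 Proof of Lemma 1

For $W$ large, $\|u-\beta v/M\|\le1/2+\beta W/M\le1$. Moreover,

$$|\mathcal A|\le(2dM^2+WM)\,\omega_0\le3WM^{2T+3}\le M^{2T+4}.$$

Let $e$ be a coordinate of layer $k$. The points $\pm e/M$ contribute $\omega_k\big(\ell''(x_e/M)+\ell''(-x_e/M)\big)ee^\top$ to the Hessian. By (2), for $\|x\|\le2$ the coefficient is at least $M\ell''(0)\ge1$. All other contributions are positive semidefinite, so $\nabla^2F_\gamma\succeq I$.

Now let $\|x\|\le1$. All arguments of $\ell$ then lie in $[-1,1]$, where its first three derivatives are $O(1)$. There are four contributions to $\partial_eF_\gamma(x)$.

**1.** The points $\pm e/M$ contribute
$$M\omega_k\big(\ell'(x_e/M)-\ell'(-x_e/M)\big)=\beta\omega_kx_e+O(\omega_k/M).$$

**2.** A neuron of layer $k$ has $u_e=0$, and contributes
$$-\beta\omega_k\,\ell'(u\cdot x-\beta v\cdot x/M)\,v_e=-\beta\omega_k\,\ell'(u\cdot x)\,v_e+O(\omega_kW^2/M).$$

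**3.** A neuron of layer $j>k$ contributes $O(M\omega_j)=O(\omega_k/M)$. Neurons of layers $j<k$ do not involve $e$.

**4.** The ridge term contributes $\gamma x_e=O(\omega_k/M)$, since $\omega_k\ge M$.

We sum these contributions and divide by $\beta\omega_k$. The result is $x_e-\Phi_e(x)+O(W^3/M)$, and the error is at most $W^{-15}$ for $W$ large. Perturbing $\beta v$ by $1/M$ changes none of these estimates. ∎

### A.2 Results on the gate

**Proof of Lemma 2.** Applying the fundamental theorem of calculus in each variable gives

$$\Delta(t)=\Big(\frac\delta{2p}\Big)^p\int_{-t_1}^{t_1}\!\!\cdots\int_{-t_p}^{t_p}\ell^{(p+1)}\Big(\frac\delta{2p}\sum_is_i\Big)\,ds .$$

For $t=\mathbf 1$, the argument lies in $[-\theta,\theta]$. There, $\ell^{(p+1)}$ has constant sign and absolute value at least $\theta$. Hence $|\Delta(\mathbf 1)|\ge\theta(\delta/p)^p$. The formula also shows that $G(t)=0$ as soon as one $t_i$ vanishes. Since $G(\mathbf 1)=1$, the function $G$ is the product on $\{0,1\}^p$.

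For $t\in[-2,2]^p$, the $2^p$ arguments of $\ell'$ in the definition of $\Delta$ lie in $[-1,1]$. Differentiating that sum, we find that $\sum_i|\partial_iG|$ and $|\partial_1\partial_2G|$ are both $O(2^p/|\Delta(\mathbf 1)|)$, hence at most $\Gamma$. The first bound gives the Lipschitz property. As $G$ vanishes on $\{t_1=0\}$ and on $\{t_2=0\}$, we have $G(t)=\int_0^{t_1}\int_0^{t_2}\partial_1\partial_2G$, which gives the last claim. ∎

**Lemma 4.** *The logistic loss satisfies (3) for every odd $p$, with $\theta=1/(20p)$.*

**Proof.** We have $\ell'(t)=-\frac12+\frac12\tanh(t/2)$. The partial fraction expansion of $\tanh$ gives, for every $r\ge1$,

$$\ell^{(r+1)}(t)=(-1)^r\,r!\sum_{j\in\mathbb Z}\big(t-(2j+1)\pi\mathrm i\big)^{-r-1}.$$

For $r=p$ odd and $t=0$, all terms are real and have the same sign. Therefore

$$|\ell^{(p+1)}(0)|=p!\sum_j|(2j+1)\pi|^{-p-1}\ge\frac{2\,p!}{\pi^{p+1}}\ge\frac{12}{\pi^4}>\frac1{10}.$$

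For real $t$, we have $|t-(2j+1)\pi\mathrm i|\ge|(2j+1)\pi|\ge\pi$. Taking $r=p+1$ gives $|\ell^{(p+2)}(t)|\le\frac{p+1}\pi|\ell^{(p+1)}(0)|$. For $|t|\le1/(20p)$, it follows that $|\ell^{(p+1)}(t)|\ge\frac12|\ell^{(p+1)}(0)|\ge1/20$. ∎

### A.3 Proof of Thm. 2

Let $\delta=\theta B/(4d)$. Let $W$ be the least power of two that is at least $C_1(m+d)\,\theta^{-1}(2p/\delta)^p$, where $C_1$ is a large integer depending only on $\ell$. In particular, $W\ge(m+3)\Gamma$ and $W\ge1/\delta$.

**1. The network.** We use the following $3V+2$ coordinates:

- a coordinate $o$ in layer $0$, which holds the constant $1$;
- for each variable $z$ of level $k$, three coordinates $z^{(1)},z^{(2)},z^{(3)}$, in layers $3k-2$, $3k-1$ and $3k$;
- a last coordinate $\mathrm{out}$, in layer $T=3K+1$.

We measure $\mathrm{out}$ in units of $B/2$, and all other coordinates in units of $\delta$. In these units, write $[t_1,\dots,t_j]=G(t_1,\dots,t_j,o,\dots,o)$, so that $[\,]=G(o,\dots,o)$. For a variable defined by $z=\sum\pm z_1\cdots z_j$, and with $z_{\rm last}$ the output variable, the map $\Phi$ is given by

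$$\begin{aligned}
o&\leftarrow1, & z^{(1)}&\leftarrow\textstyle\sum\pm[z_1^{(3)},\dots,z_j^{(3)}],\\
z^{(2)}&\leftarrow[\,]-[z^{(1)},z^{(1)}], & z^{(3)}&\leftarrow[\,]-[z^{(2)},z^{(2)}],\\
\mathrm{out}&\leftarrow2[z^{(3)}_{\rm last}]-[\,].
\end{aligned}$$

Let us check that these rules come from neurons. The first is the neuron with $u=0$ and $v=\delta e_o/\ell'(0)$. Next, consider an occurrence of $G$ with input coordinates $e_1,\dots,e_p$ and coefficient $h_1$, in the rule for a coordinate $e$ with unit $h_2$. It is realized by the $2^p$ neurons

$$u=\frac1{2p}\sum_i\sigma_ie_i,\qquad v=\frac{h_1h_2\,\sigma_1\cdots\sigma_p}{\Delta(\mathbf 1)}\,e,\qquad\sigma\in\{\pm1\}^p .$$

There are at most $2^p(m+2d)+1\le W$ neurons. Since $|h_1h_2|\le1$, Lemma 2 gives $\|v\|\le W$. Let $\mathcal A$ be the multiset of Lemma 1. Then $\log|\mathcal A|\le19(6K+6)\log W$, which is the announced bound. Point 3 of the theorem follows from the construction.

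**2. An invariant box.** We identify each variable with its Boolean value. Let $\mathcal K$ be the box with the following centers and radii, in the units above. The last column bounds the distance from $\Phi(x)$ to the center, for $x\in\mathcal K$.

| Coordinate | Center | Radius | Error of $\Phi$ |
|---|---|---|---|
| $o$ | $1$ | $W^{-14}$ | $0$ |
| $z^{(1)}$ | $z$ | $W^{-8}$ | $m\Gamma W^{-10}\le W^{-9}$ |
| $z^{(2)}$, if $z=0$ | $1$ | $W^{-12}$ | $\Gamma W^{-14}+\Gamma(W^{-8})^2\le W^{-13}$ |
| $z^{(2)}$, if $z=1$ | $0$ | $W^{-6}$ | $\Gamma W^{-14}+\Gamma W^{-8}\le W^{-7}$ |
| $z^{(3)}$, if $z=0$ | $0$ | $W^{-10}$ | $\Gamma W^{-14}+\Gamma W^{-12}\le W^{-11}$ |
| $z^{(3)}$, if $z=1$ | $1$ | $W^{-10}$ | $\Gamma W^{-14}+\Gamma(W^{-6})^2\le W^{-11}$ |
| $\mathrm{out}$ | $2z_{\rm last}-1$ | $W^{-8}$ | $3\Gamma W^{-10}\le W^{-9}$ |

Indeed, $\Phi$ fixes the center of the box because $G$ is exact on Boolean inputs. The two squared terms come from $|G(t)|\le\Gamma|t_1t_2|$. All the others come from the Lipschitz bound.

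In the original scale, the last coordinate of a point of $\mathcal K$ has absolute value in $[B/3,2B/3]$. The remaining coordinates have norm at most $2\delta\sqrt d\le B/2$. Hence $\mathcal K$ lies in the ball of radius $B\le1$.

**3. Locating the minimizer.** Define $\Psi_e(x)=x_e-\partial_eF_\gamma(x)/(\beta\omega_k)$ for $e$ in layer $k$. By Lemma 1, the maps $\Psi$ and $\Phi$ differ on $\mathcal K$ by at most $W^{-15}/\delta\le W^{-14}$ units in each coordinate. Adding $W^{-14}$ to the last column of the table never exceeds the radius. Hence $\Psi(\mathcal K)\subset\mathcal K$.

By Brouwer's theorem, $\Psi$ has a fixed point $x^\star\in\mathcal K$. It satisfies $\nabla F_\gamma(x^\star)=0$, so it minimizes the convex function $F_\gamma$. The minimizer is unique because $\nabla^2F_\gamma\succeq I$ around it. Points 1 and 2 follow. ∎

## B Proofs of the lower bounds

### B.1 Proof of Thm. 3

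Suppose that $1\le P\le c\log\kappa/\log S$ for a small constant $c$. Since $\log\kappa\le\sqrt d$, we have $\log S\le c\sqrt d$. Thus $d$ and $S$ are large, and $P\le\sqrt d\le\sqrt S$.

**1. Choice of the degree.** Let $q=\lfloor\sqrt d\rfloor$. We choose $p$ and $\theta$ satisfying (3) and

$$q^p\ge S^3,\qquad p\log(pd/\theta)\le A\log S,\tag{5}$$

where $A\ge1$ does not depend on $c$.

For the logistic loss, let $p$ be the least odd integer with $q^p\ge S^3$, and let $\theta=1/(20p)$. Then $p\ge7$ and $p=O(\log S/\log d)$. In particular $p\le d$, and (5) holds with an absolute constant $A$.

For a general non-polynomial loss and $S\le d^s$, fix $p\ge12s$ with $\ell^{(p+1)}(0)\ne0$, together with a corresponding $\theta$. As $q\ge d^{1/4}$ and $S\ge d$, (5) holds with $A$ depending only on $\ell$ and $s$.

**2. The program.** Let $N=q^p$ and $k=2P+1$, and identify $[N]$ with $[q]^p$. Take an instance of pointer chasing. For $0\le j\le k$, level $j+1$ has variables $z_{j,i,b}$, with $i\in[p]$ and $b\in[q]$. The variable $z_{j,i,b}$ indicates whether the $i$-th digit of $\mathrm{pt}_j$ equals $b$. For $j=0$ these are constants. The other variables and the output are

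$$z_{j,i,b}=\sum_{w\in[N]:\ \pi_j(w)_i=b}\ \prod_{h=1}^pz_{j-1,h,w_h},\qquad z_{\rm last}=\sum_{w\in[N]\text{ odd}}\ \prod_{h=1}^pz_{k,h,w_h}.$$

By induction, the product $\prod_hz_{j,h,w_h}$ is the indicator of $w=\mathrm{pt}_j$. So the program is Boolean, and its output is the parity of $\mathrm{pt}_k$. It has depth $k+2$, with $V=(k+1)pq+1$ variables and at most $m=(k+2)pN$ terms. For $1\le j\le k$, level $j+1$ has exactly $pN$ terms, and they depend only on $\pi_j$.

**3. The data set.** Apply Thm. 2. By (5), $Pp\le cA\log\kappa\le cA\sqrt d$. The dimension used is therefore $d_0=3V+2=O(Ppq)=O(cAd)$. By (5) and $B\ge1/d$, we also have

$$\log|\mathcal A|=O(PA\log S)=O(cA\log\kappa).$$

For $c$ small enough, this gives $d_0\le d$ and $|\mathcal A|\le\kappa$.

Embed $\mathcal A$ in $\mathbb R^d$, repeat it $r=\lfloor n/\kappa\rfloor$ times, and add zero vectors until there are $n$ samples. The minimizer vanishes on the unused coordinates. On the others, $(n/r)f_\lambda$ equals $F_\gamma$ up to an additive constant, with $\gamma=n\lambda/r\in[1,2]$. Hence $\|x^\star_\lambda\|\le B$. Moreover, the sign of coordinate $d_0$ of any point within $B/4$ of $x^\star_\lambda$ gives the parity of $\mathrm{pt}_k$.

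**4. The protocol.** By point 3 of Thm. 2, Bob can build the samples that come from $\pi_B$, and Alice can build all the others. The numbers of samples they hold do not depend on their inputs. Put Alice's samples first.

The players simulate the algorithm by sending its state whenever the owner of the next sample changes, and Bob announces the answer. This protocol has $2P=k-1$ messages and at most $2PS$ bits. By Thm. 1,

$$S^3\le N\le\frac{2P(2P+1)S}{c_0}\le\frac{6S^2}{c_0}.$$

This is false for large $S$. ∎

### B.2 Proof of Cor. 1

Let $\kappa=1/(32\varepsilon)$ and $B=1$, so that $\log\kappa\ge\frac16\log(1/\varepsilon)$. Suppose that $P\le c\log\kappa/\log S$, and build $\mathcal A$ as in Appendix B.1. Take the uniform distribution on this multiset. Its risk is $F_0/|\mathcal A|$, as a function of the first $d_0$ coordinates, and it has a minimizer $x^\star$ of norm at most $1$.

As $|\mathcal A|\le\kappa$, an excess risk of at most $\varepsilon$ implies $F_0(\widehat x)-F_0(x^\star)\le1/32$. The function $F_0$ is convex, and it is $1$-strongly convex on the ball of radius $2$. Hence the first $d_0$ coordinates of $\widehat x$ are within $1/4$ of $x^\star$, and they reveal the parity of $\mathrm{pt}_k$.

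The mass of Alice's part of $\mathcal A$ is known to both players. They draw with public coins the binomial number of samples that fall in this part, and each then samples from their own part. The resulting stream is an i.i.d. sample sorted by owner. Step 4 of Appendix B.1 gives the contradiction. ∎

### B.3 Proof of Thm. 4

Evaluating a topologically ordered circuit of NAND gates on a given input is P-complete under logarithmic-space reductions [28]. A circuit with $K$ nodes is a Boolean program with one variable per level: the inputs are constants, and a gate is $1-zz'$. Fix $p\ge2$ and a rational $\theta$ satisfying (3). Theorem 2, with $B=\gamma=1$, gives an instance that satisfies the promise and whose answer is the value of the circuit.

It remains to write this instance in logarithmic space. The numbers $W$ and $M$ are powers of two of size $K^{O(1)}$. The multiplicities are powers of two with explicit exponents of size $O(K\log K)$.

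The only entries that may be irrational are those of the vectors $\beta v$. They are explicit rational multiples of $\ell''(0)/\Delta(\mathbf 1)$ or of $\ell''(0)/\ell'(0)$. By the last sentence of Lemma 1, an accuracy of $1/M$ is enough. Now $\Delta(\mathbf 1)$ is a signed sum of $2^p$ values of $\ell'$, with $|\Delta(\mathbf 1)|\ge1/W$, and $\ell''(0)$ is approximated by a difference quotient of $\ell'$. So a constant number of evaluations of $\ell'$ to $O(\log K)$ bits suffice. For the logistic loss, the Taylor series of the exponential provides them in space $O(\log K)$. ∎

## C Proof of bounds for the long-step scheme

By (2) and (4), we have $B\le Q$ and $1/Q\le\bar\ell''\le Q$, and $\bar\ell''$ is $Q$-Lipschitz. We use freely that $Q$ exceeds a large constant. Define the remainder

$$\rho(h,t)=\bar\ell'(h+t)-\bar\ell'(h)-\bar\ell''(h)\,t=\int_0^t\big(\bar\ell''(h+s)-\bar\ell''(h)\big)\,ds .$$

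The integral form gives

$$\begin{gathered}|\rho(h,t)|\le Q\min\{|t|,t^2/2\},\qquad|\rho(h,t)-\rho(h,t')|\le Q|t-t'|,\\ |\rho(h,t)-\rho(h',t)|\le2Q|h-h'|\,|t|.\end{gathered}\tag{6}$$

### C.1 The procedure $\mathtt{LongStep}(\mu,y)$

Set $\tau=Q^{-11}$, $\eta=Q^{-45}$, $J=Q^5$ and $\xi=\lambda\varepsilon Q^{-10}$.

**Pass 1.** Accumulate in fixed-point arithmetic a symmetric matrix $H$ and a vector $\widetilde g$ such that

$$\nabla^2\bar f_\mu(y)\preceq H\preceq\nabla^2\bar f_\mu(y)+\xi I,\qquad\|\widetilde g-\nabla\bar f_\mu(y)\|\le\xi .$$

Write $g=H^{-1/2}\widetilde g$ and $b_0=g/(Q^7\mu)$. For $1\le i\le n$, write $b_i=H^{-1/2}a_i$.

**Pass 2.** Draw a $Q^{92}\times d$ matrix $\Omega$ with independent entries uniform in $\{\pm Q^{-46}\}$. Define:

- $s_i$, a deterministic rounding of $\Omega b_i$ with error at most $\eta/(10\sqrt\mu)$, for $0\le i\le n$;
- $h_i$, a deterministic rounding of $a_i\cdot y$ with error at most $\tau/2$, for $1\le i\le n$;
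- $p_i=\min\big\{1,(1+\lfloor Q^{29}\|b_i\|^2\rfloor)/n\big\}$, for $1\le i\le n$.

Independently for all $1\le i\le n$ and $0\le t<J$, put $i$ in the set $I_t$ with probability $p_i$. In that case, store the record $(t,i,np_i,h_i,s_i)$.

**Between passes 2 and 3.** Starting from $u_0=0$, compute the coefficients of vectors $u_t=\sum_{j=0}^n\alpha_{t,j}b_j$ by the following recursion, for $0\le t<J$:

$$\widehat z_i=\sum_j\alpha_{t,j}\,s_i\cdot s_j,\qquad r_i=\rho(h_i,\widehat z_i)\,\mathbf 1\{|\widehat z_i|>2\tau\},$$

$$u_{t+1}=u_t-Q^{-2}\Big(Q^7\mu\,b_0+u_t+\sum_{i\in I_t}\frac{r_i}{np_i}\,b_i\Big).\tag{7}$$

The vector $\alpha_t$ is supported on $\{0\}\cup I_0\cup\dots\cup I_{t-1}$, and $r_i$ is needed only for $i\in I_t$. So the coefficients are functions of the stored state.

**Pass 3.** Accumulate $y+H^{-1/2}u_J$ with error at most $\xi$, and return the result $y'$.

The procedure aborts if there are more than $dQ^{37}$ records, or if a stored number overflows.

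### C.2 Proof of Lemma 3

We analyze the procedure without aborting, and account for aborts at the end. For the analysis, $\widehat z_i$ and $r_i$ are defined for all $1\le i\le n$.

**1. The preconditioned problem.** Let $\phi(u)=\bar f_\mu(y+H^{-1/2}u)$, with minimizer $u^\star$, and let $U=\sqrt Q\,D$. The matrix $H$ and all the Hessians of $\bar f_\mu$ lie between $Q^{-1}(\Sigma+\mu I)$ and $Q(\Sigma+\mu I)$, and $H\succeq\mu I$. Therefore

$$Q^{-2}I\preceq\nabla^2\phi\preceq Q^2I,\qquad\frac1n\sum_{i=1}^nb_ib_i^\top\preceq QI,\qquad\|u^\star\|\le U,\qquad U^2\le Q^9\mu .\tag{8}$$

In particular, $\|g\|\le Q^2U+\xi/\sqrt\lambda\le Q^7\sqrt\mu$. Thus $\|b_i\|\le\mu^{-1/2}$ for all $0\le i\le n$.

By the definition of $\rho$, and since $U\ge\varepsilon\sqrt\lambda$, every $u$ with $\|u\|\le3U$ satisfies

$$\Big\|\nabla\phi(u)-g-u-\frac1n\sum_{i=1}^n\rho(a_i\cdot y,\ b_i\cdot u)\,b_i\Big\|\le\frac\xi{\sqrt\lambda}+\frac{\xi\|u\|}\lambda\le4Q^{-10}U.\tag{9}$$

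**2. The projections.** We use the following bound from [25]. If $\Omega$ has $k$ rows and independent entries uniform in $\{\pm k^{-1/2}\}$, then for every vector $w$ and $0<\zeta\le1/2$,

$$\Pr\big(\big|\|\Omega w\|^2-\|w\|^2\big|>\zeta\|w\|^2\big)\le2e^{-k\zeta^2/6}.$$

Apply it with $\zeta=\eta/2$ to all the vectors $b_i\pm b_j$. Here $k\zeta^2=Q^2/4$ and $\log n\le Q$. By a union bound and polarization, with probability at least $1-Q^{-2}$ all inner products $b_i\cdot b_j$ are preserved within $\eta/(2\mu)$. Rounding adds at most $\eta/(2\mu)$, so

$$|s_i\cdot s_j-b_i\cdot b_j|\le\eta/\mu\qquad\text{for all }0\le i,j\le n.\tag{10}$$

From now on we fix such a matrix $\Omega$. The sets $I_t$ are independent of it.

**3. The induction hypothesis.** We show that

$$\|u_t-u^\star\|\le\big((1-Q^{-4})^t+Q^{-6}\big)U,\qquad\|\alpha_t\|_1\le tQ^{18}\mu,\tag{11}$$

with a failure probability of at most $2Q^{-7}$ at each step. This holds for $t=0$. Condition on $I_0,\dots,I_{t-1}$, and suppose that (11) holds for some $t<J$. Then $\|u_t\|\le3U$. Setting $z_i=b_i\cdot u_t$, we get from (8) and (10) that

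$$\frac1n\sum_iz_i^2\le9QU^2,\qquad|\widehat z_i-z_i|\le Q^{23}\eta=\tau^2 .\tag{12}$$

**4. Effect of the threshold.** We claim that, for every $i$,

$$|r_i-\rho(a_i\cdot y,z_i)|\le3Q\tau|z_i|,\qquad|r_i|\le2Q\min\{|z_i|,z_i^2\}.\tag{13}$$

If $|\widehat z_i|\le2\tau$, then $r_i=0$ and $|z_i|\le3\tau$. By (6), $|\rho(a_i\cdot y,z_i)|\le\frac32Q\tau|z_i|$, as required.

Otherwise $|z_i|\ge\tau$ and $|\widehat z_i|\le2|z_i|$. The second inequality then follows from (6). For the first, (6) bounds the difference by $Q\tau|\widehat z_i|+Q\tau^2\le3Q\tau|z_i|$.

By (8), all real numbers $e_i$ satisfy $\|\frac1n\sum_ie_ib_i\|\le\sqrt Q\,(\frac1n\sum_ie_i^2)^{1/2}$. Together with (12) and (13), this gives

$$\Big\|\frac1n\sum_i\big(r_i-\rho(a_i\cdot y,z_i)\big)b_i\Big\|\le9Q^2\tau U=9Q^{-9}U.\tag{14}$$

**5. Effect of sampling.** The numbers $r_i$ are fixed under our conditioning, and $I_t$ is independent of them. By (12), (13) and the choice of $p_i$,

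$$\mathbb E\,\Big\|\sum_{i\in I_t}\frac{r_ib_i}{np_i}-\frac1n\sum_ir_ib_i\Big\|^2\le\sum_{i:\,p_i<1}\frac{r_i^2\|b_i\|^2}{n^2p_i}\le\frac{Q^{-29}}n\sum_ir_i^2\le36Q^{-26}U^2 .$$

The quadratic bound in (13) also gives

$$\mathbb E\sum_{i\in I_t}\frac{|r_i|}{np_i}=\frac1n\sum_i|r_i|\le18Q^2U^2\le Q^{12}\mu .$$

By Markov's inequality, with probability at least $1-2Q^{-7}$, the sampling error has norm at most $Q^{-9}U$ and $\sum_{i\in I_t}|r_i|/(np_i)\le Q^{19}\mu$.

**6. Closing the induction.** On this event, (9) and (14) show that the bracket in (7) differs from $\nabla\phi(u_t)$ by at most $11Q^{-9}U\le Q^{-8}U$. By (8), the map $u\mapsto u-Q^{-2}\nabla\phi(u)$ is $(1-Q^{-4})$-Lipschitz. Hence

$$\|u_{t+1}-u^\star\|\le(1-Q^{-4})\|u_t-u^\star\|+Q^{-10}U,\qquad\|\alpha_{t+1}\|_1\le\|\alpha_t\|_1+Q^5\mu+Q^{17}\mu .$$

This proves (11) for $t+1$. For $t=J$, we obtain

$$\|y'-x^\star_\mu\|_\mu\le\sqrt Q\,(e^{-Q}+Q^{-6})\,U+\sqrt2\,\xi\le Q^{-4}D .$$

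**7. Probability and memory.** By (8), $\mathbb E|I_t|\le1+Q^{30}d$. So there are more than $dQ^{37}$ records with probability at most $2Q^{-2}$. Adding $Q^{-2}$ for (10) and $2JQ^{-7}$ for the induction, the total failure probability is at most $5Q^{-2}$.

Outside these events, $\|y\|\le B+Q^4$, $\|\sqrt\mu\,s_i\|\le2$ and $\|\alpha_J\|_1\le Q^{23}\mu$. The sums in passes 1 and 3 are therefore bounded by $Q^{O(1)}$. Using $O(\log(nd\kappa Q/\varepsilon))$ bits per entry gives them the required accuracy without overflow. A record, with $s_i$ stored through $\sqrt\mu\,s_i$, takes $O(\log n+Q^{92}\log Q)$ bits, which is at most $Q^{93}$. The records and $\Omega$ thus take $O(dQ^{130})$ bits. ∎

### C.3 Proof of Thm. 5 and Cor. 2

**Proof of Thm. 5.** The norm of $x^\star_\mu$ is nonincreasing in $\mu$, so it is at most $B\le Q$ for all $\mu\ge\lambda$. Let $\lambda\le\mu'\le\mu\le Q\mu'$ and $w=x^\star_\mu-x^\star_{\mu'}$. Since $\nabla\bar f_{\mu'}(x^\star_\mu)=(\mu'-\mu)x^\star_\mu$, strong convexity gives

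$$Q^{-1}\|w\|^2_{\mu'}\le(\mu'-\mu)\,x^\star_\mu\cdot w\le Q^2\sqrt{\mu'}\,\|w\|_{\mu'} .$$

Hence $\|y-x^\star_\mu\|_\mu\le\sqrt\mu$ implies

$$\|y-x^\star_{\mu'}\|_{\mu'}\le(\sqrt Q+Q^3)\sqrt{\mu'}\le Q^4\sqrt{\mu'} .$$

At the start, $\mu=1$ and $y=0$, so $\|y-x^\star_\mu\|_\mu\le\sqrt2B\le Q^4$. By induction, Lemma 3 applies to each call of Phase I with $D=Q^4\sqrt\mu$, provided that the earlier calls have succeeded. Phase I thus ends with $\|y-x^\star_\lambda\|_\lambda\le\sqrt\lambda$.

For call number $j=0,1,\dots$ of Phase II, Lemma 3 applies with $D=Q^{-4j}\sqrt\lambda\ge\varepsilon\sqrt\lambda$. At the end,

$$\|\widehat x-x^\star_\lambda\|\le\|\widehat x-x^\star_\lambda\|_\lambda/\sqrt\lambda\le\varepsilon.$$

There are at most $3+\log(\kappa/\varepsilon)/\log Q\le Q$ calls, each making three passes and reusing the same memory. They all succeed with probability at least $1-5/Q\ge2/3$. ∎

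**Proof of Cor. 2.** The lower bound follows from $P\ge1$ and from Thm. 3, applied with the norm bound $\min\{B,1\}$.

For the upper bound, let $\varepsilon=\min\{B,1\}/4\ge1/(4d)$ and $Q=\lfloor(S/d)^{1/140}\rfloor$. As $S\ge d^2$, we have $Q\ge\frac12S^{1/280}$. Recall that $e^B\le S^{1/300}$ and $\kappa\le n$. If the exponent $C$ in the hypothesis on $S$ is large enough, then (4) holds and the memory bound of Thm. 5 is at most $S$. The number of passes is at most

$$9+3\,\frac{\log(4d\kappa)}{\log Q}=O\Big(1+\frac{\log\kappa}{\log S}\Big).\qquad∎$$
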